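\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{{\bf F}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\begin{center}
{\bf\Large Can McCulloch-Pitts networks have\\[4pt] prescribed long cycles?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
\vspace{-0.3cm}
{\small
Chv\'atal and Goldsmith constructed McCulloch-Pitts networks of $n$
neurons whose $2^n$ states form a single cycle. For large $n$ and an
absolute constant $\kappa>0$, we determine how the states of an
$n$-neuron network can split into at most $\kappa\log n$ cycles of length
at least $n$: a list of such lengths with sum $2^n$ occurs if and only if
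each odd length appears in it an even number of times. Every
non-bijective dynamics on $2^n$ states that consists of at most
$\kappa\log n$ unbranched pieces, each of length at least $n$, occurs as
well. We also show that the networks with a single cycle through all
states form at least $n^{(1/3-o(1))n}$ isomorphism classes.
}

\section{Introduction}\label{sec.intro}

A finite deterministic network of neurons that is left without input
eventually falls into a rhythm. It may have several rhythms, and its
initial state decides which one it reaches and how soon. This paper asks
how freely the periods and the waiting times can be chosen when every
state of the network has to be accounted for.

We use the model of McCulloch and Pitts~\cite{MP}. Write $H(d)=1$ when
$d\ge0$ and $H(d)=0$ when $d<0$. A {\em linear threshold function\/} on
$\{0,1\}^n$ has the form
\[
\textstyle f(x)=H\bigl(\sum_j w_jx_j-\theta\bigr)
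\]
with real {\em weights\/} $w_j$ and a real {\em threshold\/} $\theta$. An
{\em $n$-neuron network\/} is a mapping
$\Phi:\{0,1\}^n\rightarrow\{0,1\}^n$ whose $n$ output bits are linear
threshold functions. The elements of $\{0,1\}^n$ are its {\em states\/}.
The network {\em realizes\/} a mapping $F$ of a set of $2^n$ points into
itself if $F$ is conjugate to $\Phi$, that is, if $F$ becomes $\Phi$ under
some one-to-one labelling of the points by states. A network that realizes
a cyclic permutation is said to have {\em period $2^n$\/}.

We write $\zero$ and $\one$ for the two constant states, $e_j$ for the unit
vectors, and $\overline{x}$ for the complement of $x$. States are added
modulo $2$, and $\log$ is the binary logarithm.

\section{The question}\label{sec.que}

Chv\'atal and Goldsmith~\cite{CG} proved that networks with period $2^n$
exist for every $n$. Such networks were also constructed by
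Matamala~\cite{Mat}, whose recursion yields $2^n$ pairwise non-conjugate
networks, and by Muscinelli, Gerstner and Brea~\cite{MGB}. Networks with a
cycle of any one prescribed length up to $2^n$ are attributed to
Arimoto~\cite{Ari}, whose paper we have not seen. Zapata-Cort\'es and
Aracena~\cite{ZA} constructed trajectories that visit all states and end in
a fixed point or a shorter cycle; they work with unate functions, a class
wider than that of threshold functions.

Which mappings, besides the cyclic permutation, can be realized? To measure
how far $F$ is from a single cycle, draw an arrow from each $x$ to $F(x)$
and erase all arrows that enter points with two or more preimages. What
remains is a disjoint union of paths and cycles, which we call the {\em
strands\/} of $F$. The {\em length\/} of a strand is its number of points.
The strands of a permutation are its cycles. A mapping with one tail leading
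into one cycle has two strands.

We answer the question, for large $n$, for all mappings with at most
$\kappa\log n$ strands, each of length at least $n$. In this range a parity
condition on permutations is the only obstacle. The theorem of~\cite{CG}
concerns the case of one strand. In Section~\ref{sec.many} we confirm the
suggestion made in~\cite{CG} that the number of isomorphism classes of
networks with period $2^n$ grows rapidly.

\section{The answer}\label{sec.ans}

\begin{theorem}\label{thm.main}
There is a constant $\kappa>0$ such that the following holds for all
sufficiently large $n$. Let $F$ be a mapping of a set of $2^n$ points into
itself with at most $\kappa\log n$ strands, each of length at least $n$.
\begin{itemize}
\item[(i)] If $F$ is a permutation, then it is realized by an $n$-neuron
network if and only if it has an even number of cycles of each odd length.
\item[(ii)] If $F$ is not a permutation, then it is realized by an
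$n$-neuron network.
\end{itemize}
The realizing networks can be given integer weights of absolute value at
most $2n+2$.
\end{theorem}

We shall simulate a linear feedback shift register, cut its long cycles and
rejoin the pieces. Cutting and joining cycles is a classical technique for
shift registers~\cite{Gol}. The difficulty here is that a threshold
function cannot be altered at several unrelated states. We therefore
arrange the simulation so that the states where we wish to cut differ from
$\zero$ only in a few coordinates, in patterns of our choice. This is done
in Lemma~\ref{lem.reg}, after four preparatory lemmas.

The {\em gate\/} $g_{abc}$ complements the three bits $x_a,x_b,x_c$ unless
they are all equal. It is an involution, and its output in position $a$ is
$H(x_b+x_c-x_a-1)$. A {\em layer\/} consists of gates on pairwise disjoint
triples, followed by a permutation of the coordinates. It {\em touches\/}
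the coordinates that lie in these triples or are moved by the permutation.
Every layer is a bijection, fixes $\zero$ and commutes with complementation.
Each of its outputs is $H(\lambda(x)-1)$, where the integer-valued form
$\lambda$ is either some $x_j$ or some $x_b+x_c-x_a$. Note that
$\lambda(\overline x)=1-\lambda(x)$.

\begin{lemma}\label{lem.flip}
Let $n\ge5$, let $f=H(\lambda-1)$ be an output of a layer, and let $u$ be a
state with $\lambda(u)\in\{0,1\}$. Let $A$ be a set of coordinates that do
not occur in $\lambda$, and put
\[
U=\{u\}\cup\{u+e_j:j\in A\},\qquad \overline U=\{\overline x:x\in U\}.
\]
Complementing the values of $f$ on $U$, or on $U\cup\overline U$, gives a
threshold function with integer weights of absolute value at most $2n+2$.
\end{lemma}
\begin{proof}
Passing from a threshold function $g(x)$ to $1-g(\overline x)$ preserves its
weights and leaves $f$ unchanged, so we may assume that $\lambda(u)=0$. The
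function
\[
\textstyle h(x)=\sum_{j\in A}|x_j-u_j|+2\sum_{j\notin A}|x_j-u_j|
\]
is affine on the cube and ranges from $0$ to $\Delta=2n-|A|\ge6$. We have
$h\le1$ precisely on $U$, where $\lambda=0$, and $h\ge\Delta-1$ precisely on
$\overline U$, where $\lambda=1$. Checking the four cases
$\lambda=-1,0,1,2$ shows that the two required functions are
$H(\Delta\lambda-h+1)$ and $H((\Delta-3)\lambda-h+1)$.
\end{proof}

\begin{lemma}\label{lem.add}
The mapping $(x_1,x_2,x_3,x_4)\mapsto(x_1,x_2,x_3,x_1+x_3+x_4)$ of $\F_2^4$
is a composition of eight layers.
\end{lemma}
\begin{proof}
Let $\gamma$ apply $g_{234},g_{134},g_{124},g_{234}$ in this order. Step by
step, it gives
\begin{align*}
&1000\mapsto1000\mapsto0011\mapsto1110\mapsto1001,\\
&0100\mapsto0011\mapsto1000\mapsto0101\mapsto0010,\\
&1010\mapsto1101\mapsto0110\mapsto1011\mapsto1100,\\
&0110\mapsto0001\mapsto1010\mapsto0111\mapsto0111.
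\end{align*}
Let $s_{ij}$ interchange coordinates $i$ and $j$. The permutation $s_{12}$
consists of the transpositions $1000\leftrightarrow0100$,
$1010\leftrightarrow0110$ and their complements. Hence
$\gamma s_{12}\gamma^{-1}$ consists of $1001\leftrightarrow0010$,
$1100\leftrightarrow0111$ and their complements, which means that it adds
$1011$ exactly when $x_1\ne x_3$. So $s_{13}\gamma s_{12}\gamma^{-1}$ is the
required mapping.
\end{proof}

We need the following theorem of Jiang, Sun, Teng, Wu, Wu and
Zhang~\cite[Theorem~5]{JST}. Every invertible linear mapping of $\F_2^k$,
$k\ge2$, is a composition of $O(k/\log k)$ rounds, each of which performs
additions $u_j\leftarrow u_j+u_i$ on pairwise disjoint pairs $\{i,j\}$.

\begin{lemma}\label{lem.shear}
Let $X,Y$ be disjoint sets of at least two coordinates each, and put
$m=|X|+|Y|$. If every row of $B\in\F_2^{Y\times X}$ has an even number of
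ones, then $(x_X,x_Y)\mapsto(x_X,x_Y+Bx_X)$ is a composition of
$O(m/\log m)$ layers on $X\cup Y$.
\end{lemma}
\begin{proof}
Order $X$. Each row of $B$ is a sum of indicators of pairs of consecutive
elements, and these pairs form two matchings. Also, $Y$ splits into at most
three sets of size at most $|Y|/2$. So, at the cost of a factor of six, we
may assume that only one matching is used and that at most half of the rows
are nonzero.

Match each element of $Y$ that has a nonzero row with its own partner in
$Y$ that has a zero row. Together with the matching in $X$, this gives
disjoint pairs $(a_i,b_i)$, where in $Y$ the partner is $b_i$. Our mapping
fixes all $x_{b_i}$ and all unmatched bits, and it acts linearly and
invertibly on the sums $u_i=x_{a_i}+x_{b_i}$. Decompose this action by the
theorem just quoted. The addition $u_j\leftarrow u_j+u_i$ amounts to adding
$x_{a_i}+x_{b_i}$ to $x_{a_j}$. By Lemma~\ref{lem.add}, this takes eight
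layers on $a_i,b_i,a_j,b_j$. Hence each round takes eight layers.
\end{proof}

From now on,
\[
q=2^{n-1},\qquad M=q-1,\qquad D=\lfloor n/10\rfloor,
\]
and $\Tr$ is the trace from $\F_q$ to $\F_2$. An element of $\F_q$ is {\em
primitive\/} if it generates $\F_q^*$. We use two standard estimates. The
first is Weil's bound (see~\cite{Wan}): if $m\in\F_q[Z]$ and $\xi$ is a
nontrivial character of $(\F_q[Z]/m)^*$, extended by zero to non-units, then
\begin{equation}\label{eq.weil}
\textstyle\bigl|\sum_{\beta\in\F_q}\xi(Z+\beta)\bigr|\le(\deg m-1)\sqrt q.
\end{equation}
The second (see~\cite[Chapter~8]{LN}) says that, uniformly for primitive
$\alpha$, nonzero $\beta$ and $N\le M$,
\begin{equation}\label{eq.pv}
\textstyle\sum_{t=0}^{N-1}(-1)^{\Tr(\beta\alpha^t)}=O(\sqrt q\log q).
\end{equation}
The first half of the next proof is the usual character method for
prescribing the outer coefficients of a polynomial (compare~\cite{Hsu}). The
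substitution in its second half is borrowed from Canetti et al.~\cite{Can}.

\begin{lemma}\label{lem.prim}
Let $n$ be large, and let at most $n$ integers $a$ with $D\le a\le M-D$ be
given. Then there is a primitive $\alpha\in\F_q$, with minimal polynomial
$p$ over $\F_2$, such that
\begin{itemize}
\item[(i)] all terms of $P=(1+T)p(T)$ other than $1$ and $T^n$ have
exponents in $[D,n-D]$;
\item[(ii)] $u(\alpha)+\alpha^av(\alpha)\ne0$ for each given $a$ and all
$u,v\in\F_2[T]$ of degree less than $D$, not both zero.
\end{itemize}
\end{lemma}
\begin{proof}
For $\alpha\in\F_q^*$, put $p_\alpha=\prod_{k=0}^{n-2}(1+\alpha^{2^k}T)$.
When $\alpha$ is primitive, $p=p_{1/\alpha}$ and the reciprocal of $p$ is
$p_\alpha$. So (i) says that $p_\alpha=p_{1/\alpha}=(1+T)^{-1}$ in the group
${\cal G}=(\F_2[T]/T^D)^*$ of order $2^{D-1}$. We claim that
\begin{equation}\label{eq.sum}
\textstyle\bigl|\sum_{\alpha\ne0}\psi(p_\alpha)\psi'(p_{1/\alpha})\chi(\alpha)\bigr|\le2D\sqrt q
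\end{equation}
whenever the characters $\psi,\psi'$ of $\cal G$ and $\chi$ of $\F_q^*$ are
not all trivial.

Let $\nu:(\F_q[T]/T^D)^*\rightarrow{\cal G}$ be the norm, that is, the
product of the $n-1$ coefficientwise conjugates. It sends constants to $1$.
It is onto, since $\nu(1+\beta T^k)=1+\Tr(\beta)T^k+\cdots$ for all $k\ge1$.
Define a character modulo $Z^D(Z+1)^D$ by
\[
\xi(h)=\psi\bigl(\nu(h(\tfrac{T}{1+T}))\bigr)\,
\psi'\bigl(\nu(h(\tfrac{1}{1+T}))\bigr)\,\chi\bigl(h(1)/h(0)\bigr).
\]
By the Chinese remainder theorem, the two arguments of $\nu$ range
independently over all units. Their constant terms are $h(0)$ and $h(1)$.
Hence $\xi$ is nontrivial: use constant units if $\chi$ is nontrivial, and
the surjectivity of $\nu$ otherwise. For $h=Z+\beta$ with $\beta\ne0,1$, put
$\alpha=(1+\beta)/\beta$. The two arguments of $\nu$ are then
$\beta(1+\alpha T)/(1+T)$ and $(1+\beta)(1+\alpha^{-1}T)/(1+T)$. So
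$\xi(Z+\beta)$ is a fixed root of unity times the summand
in~(\ref{eq.sum}). Every $\alpha\ne0,1$ arises once, and
(\ref{eq.sum}) follows from~(\ref{eq.weil}).

With Euler's $\varphi$ and M\"obius's $\mu$, the indicator of the primitive
elements is
\[
\frac{\varphi(M)}{M}\sum_{e\mid M}\frac{\mu(e)}{\varphi(e)}\sum_{\chi\text{ of order }e}\chi(\alpha).
\]
If $M$ has $\omega$ distinct prime factors, then
$M/\varphi(M)\le2^\omega=q^{o(1)}$. By orthogonality and~(\ref{eq.sum}), the
number of primitive $\alpha$ satisfying (i) is at least
\[
\frac{\varphi(M)}{M\,|{\cal G}|^2}\Bigl(M-2^{\omega}|{\cal G}|^2\cdot2D\sqrt q\Bigr)=q^{0.8-o(1)}.
\]

Next, fix $a,u,v$ as in (ii). A primitive $\alpha$ cannot violate (ii) if
$u$ or $v$ is zero, since $\alpha$ has degree $n-1$. Nor can it do so if
$u/v=T^e$, since then $0<a-e<M$. In the remaining case, Dirichlet's
approximation theorem gives integers $s,b$ with $1\le s\le\sqrt M$,
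$|b|\le\sqrt M$ and $b\equiv as \pmod M$. As $u/v$ is not a monomial, the
Laurent polynomial
\[
u(\beta y^s)+\beta^ay^bv(\beta y^s)
\]
in $y$ is nonzero for every $\beta\in\F_q^*$, and so it has at most
$D\sqrt M$ nonzero roots. Each $x\in\F_q^*$ equals $\beta y^s$ for exactly
$M$ pairs $(\beta,y)$. Therefore $u(x)+x^av(x)=0$ has at most $D\sqrt M$
solutions in $\F_q^*$. Altogether, (ii) excludes at most
$n4^DD\sqrt M=q^{0.7+o(1)}$ primitive elements.
\end{proof}

Index the coordinates by $0,1,\ldots,n-1$, taken modulo $n$, and let $S$ be
the cyclic shift with $Se_i=e_{i+1}$. A {\em cluster\/} is a set of integers
of one of the forms
\[
\{t\},\qquad \{t,t+a\}\text{ with }n/5\le a\le2^{n-2},\qquad
\{t,\,t+\lfloor n/4\rfloor,\,t+2\lfloor n/4\rfloor\}.
\]

\begin{lemma}\label{lem.reg}
There is a constant $\kappa_0>0$ such that the following holds for all large
$n$ and all $K$ with $1\le K\le\kappa_0\log n$. Let distinct integers
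$t_1,\ldots,t_K$ be partitioned into clusters, let $v_1,\ldots,v_K$ be a
basis of $\F_2^K$, and let $\varepsilon_1,\ldots,\varepsilon_K\in\F_2$. Then
there are a layer $G$, a set $J=\{j_1,\ldots,j_K\}$ of coordinates, states
$c_t$ $(t\in\Z_M)$, and even integers $\delta_1,\ldots,\delta_K$ in
$[0,2^{0.9n})$ that are constant on each cluster, such that
\begin{itemize}
\item[(a)] $G$ touches $O(Kn/\log n)$ coordinates, none of them in $J$;
\item[(b)] $GS(c_t)=c_{t+1}$ for all $t$, and the states
$\zero,\one,c_t,\overline{c_t}$ $(t\in\Z_M)$ make up $\{0,1\}^n$;
\item[(c)] $c_{t_s+\delta_s}+\varepsilon_s\one=\sum_iv_{s,i}\,e_{j_i}$ for
$s=1,\ldots,K$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\alpha$ and $P$ from Lemma~\ref{lem.prim}, applied to the differences
$a$ of the two-element clusters. We represent the elements of $\F_2[T]/P$ by
polynomials of degree less than $n$, and we identify this ring with
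$\F_2\times\F_q$ through $f\mapsto(f(1),f(\alpha))$. Multiplication by $T$
becomes $(\varepsilon,\beta)\mapsto(\varepsilon,\alpha\beta)$.

Let $\ell$ be the largest integer such that $d=(\ell+1)^2$ satisfies
$(K+3)d\le D$. For large $n$, we have $n/(80K)\le\ell^2\le n$. Put
\[
j_s=n-(K+1-s)d\quad(0\le s\le K+1),\qquad
V=\operatorname{span}\{T^i:d\le i<n-D+d\}.
\]
Note that $j_0\ge n-D+2d$ and $P+1+T^n\in V$.

\medskip
{\sc Step 1:} {\em Choosing the $\delta_s$.}\\
Let $z(f)$ be the coefficient of $T^{d-1}$ in $f$. By
Lemma~\ref{lem.prim}(i), for $0\le i<D$ the bit $z(T^if)$ is the coefficient
of $f$ in position $d-1-i$ modulo $n$. So these $D$ bits determine the coset
$f+V$. Being linear, $z$ has the form
$z(\varepsilon,\beta)=\varepsilon z_0+\Tr(\eta\beta)$. Here $\eta\ne0$,
because $z(T^{d-1})\ne z(T^{d-2})$.

We want each $f_s=(\varepsilon_s,\alpha^{t_s+\delta_s})$ to lie in
$\sum_iv_{s,i}T^{j_i}+V$. For one cluster, with common shift $\delta$, this
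prescribes the at most $3D$ bits
\[
\Tr(\eta\alpha^{t_s+i}\alpha^\delta)\qquad(t_s\text{ in the cluster},\ 0\le i<D).
\]
The elements $\alpha^{t_s+i}$ that occur here are linearly independent over
$\F_2$. For two-element clusters, this is Lemma~\ref{lem.prim}(ii). For the
other clusters, the exponents are distinct and lie among fewer than $n-1$
consecutive integers. Expand the conditions in additive characters and
apply~(\ref{eq.pv}) to the primitive element $\alpha^2$. The number of
suitable even $\delta$ in $[0,2^{0.9n})$ is then at least
\[
2^{0.9n-1-3D}-O(\sqrt q\log q)>0.
\]
Choose one for each cluster. Since the $v_s$ form a basis, there are
$u_1,\ldots,u_K\in V$ with
\begin{equation}\label{eq.fs}
\textstyle f_s=\sum_iv_{s,i}(T^{j_i}+u_i)\qquad(s=1,\ldots,K).
\end{equation}
Put also $u_0=0$ and $u_{K+1}=P+1+T^n$.

\medskip
{\sc Step 2:} {\em A linear register.}\\
Define
\begin{align*}
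O&=\{\ell+1,\,2(\ell+1),\,\ldots,\,\ell(\ell+1)\}\cup\{\ell(\ell+2)\},\\
X&=\{j_s-b:1\le s\le K+1,\ b\in O\},\\
Y&=\{y:0\le y\le j_0-\ell,\ \ell\mid y\}.
\end{align*}
The sumset $Y+O$ contains every integer $e$ in $[d,j_0]$: subtract from $e$
the number $i(\ell+1)$ with $1\le i\le\ell$ and $i\equiv e\pmod\ell$.
Moreover, consecutive sets $y+O$ and $y+\ell+O$ intersect. Hence every
subset of $Y+O$ of even size is a sum modulo $2$ of even subsets of the sets
$y+O$.

Given $B\in\F_2^{Y\times X}$, set $B_{y,i}=0$ for $i\notin X$ and define
polynomials
\[
\textstyle m_0=1,\qquad m_i=Tm_{i-1}+\sum_{y\in Y}B_{y,i}T^y\quad(1\le i\le n).
\]
Each $m_i$ has degree $i$, and $m_i=T^i$ for $i\le j_0$. We shall have
$m_{j_s}=T^{j_s}+u_s$ for all $s$ provided that
\begin{equation}\label{eq.B}
\textstyle\sum_{y\in Y}\sum_{b\in O}B_{y,\,j_s-b}\,T^{y+b}=u_s+T^du_{s-1}
\qquad(s=1,\ldots,K+1).
\end{equation}
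These equations involve disjoint sets of columns of $B$, and their
right-hand sides have all their exponents in $[d,j_0]$. Choose any solutions
for $s\le K$. Fill the remaining columns provisionally so that all rows of
$B$ have an even number of ones. Then $m_n(1)=1$. The error in the last
equation is $m_n+P+1$, so it has an even number of terms, all with exponents
in $Y+O$. By the previous paragraph, we can correct it within the remaining
columns while keeping all rows even. Now (\ref{eq.B}) holds for all $s$, and
$m_n=P+1$.

Let $E$ add $Bx_X$ to $x_Y$, and let $\iota:\F_2^n\rightarrow\F_2[T]/P$ be
the linear bijection with $\iota(e_i)=m_i$ for $0\le i<n$. The recurrence
for the $m_i$ and the congruence $m_n\equiv m_0\pmod P$ say that
\begin{equation}\label{eq.iota}
\iota(ESx)=T\iota(x)\quad\text{for all }x.
\end{equation}
Since the rows of $B$ are even, $ES$ fixes $\one$, and so
$\iota(\one)=(1,0)$. By~(\ref{eq.fs}), we have
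$\iota(\sum_iv_{s,i}e_{j_i})=f_s$.

\medskip
{\sc Step 3:} {\em Replacing $E$ by a single layer.}\\
This step is an instance of the retiming of circuits~\cite{LS}. With
$Q=X\cup Y$, the sets $Q,Q+1,\ldots,Q+\ell-1$ are pairwise disjoint and miss
$J$. In particular, $|Q|\le n/\ell$. By Lemma~\ref{lem.shear}, we can write
$E=G_r\cdots G_1$ with layers $G_k$ on $Q$, where
\[
r=O\Bigl(\frac{n}{\ell\log n}\Bigr)=O\Bigl(\frac{K\ell}{\log n}\Bigr).
\]
Choose $\kappa_0$ so small that $r\le\ell$. For a mapping $A$ acting on $Q$,
let $A^{(k)}=S^kAS^{-k}$ be its copy acting on $Q+k$. Put
$E_k=G_r\cdots G_{k+1}$, so that $E_0=E$ and $E_r$ is the identity, and put
\[
G=\prod_{k=1}^rG_k^{(k-1)},\qquad R=\prod_{k=1}^rE_k^{(k-1)}.
\]
In each product, the factors act on disjoint sets of coordinates. Thus $G$
is a layer satisfying (a), and
\[
RG=\prod_{k=0}^{r-1}E_k^{(k)}=ESRS^{-1}.
\]
So $R(GS)=(ES)R$, and by~(\ref{eq.iota}) the bijection $\iota R$ carries
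$GS$ to multiplication by $T$. Finally, $R$ commutes with complementation
and fixes every state that vanishes outside $J$. Hence the states
$c_t=(\iota R)^{-1}(0,\alpha^t)$ satisfy (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The necessity in (i) rests on the known fact (see~\cite[Section~4]{ZA}) that
a bijective network commutes with complementation. To see this, let $f$ be
one of its outputs. The sum $w\cdot x+w\cdot\overline x$ does not depend on
$x$, so $f$ cannot be $1$ on both members of one complementary pair and $0$
on both members of another. Since $f$ is $1$ on exactly half of the states,
it follows that $f(\overline x)=1-f(x)$ for all $x$. Complementation
therefore permutes the cycles of each length. It preserves no set of odd
size, so it pairs off the cycles of each odd length.

For the constructions, put $\kappa=\kappa_0/12$ and let $k$ be the number of
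strands.

\medskip
{\sc Case 1:} {\em $F$ is a permutation that satisfies the parity
condition.}\\
Divide the cycles into {\em groups\/}, each consisting of one even cycle or
of two odd cycles of equal length. Set aside a group with the most points,
say $2a^*$ of them, so that $a^*\ge q/k$. For each of the other groups,
create {\em blocks\/}: one block of length $a$ for a cycle of length $2a$,
and two blocks of lengths $(a\pm1)/2$ for two cycles of odd length $a$. This
gives $h\le k$ blocks of total length $q-a^*$.

Place the blocks as disjoint intervals in $\Z_M$. For each block, mark its
first element and the element that follows its last; these two form a
cluster. Outside the blocks, mark one more element, the {\em hub\/}, and
possibly another, the {\em spare\/}; each is a cluster by itself. The marks
cut $\Z_M$ into the blocks and $h+1$ or $h+2$ other intervals, the {\em
gaps\/}. Use or omit the spare so that the number of gaps is even if the
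group set aside is one cycle, and odd if it is two. (If $h=0$, then $F$ is a
single cycle and the spare is used.) The gaps have total length $a^*-1$, so
we can make each of them longer than $2^{0.9n}$.

Apply Lemma~\ref{lem.reg} to the $K\le2k+2$ marks, with all
$\varepsilon_s=0$, with $v_1=e_1$ for the hub, and with $v_s=e_1+e_s$ for
the other marks. Shift the marks by the $\delta_s$. This preserves their
cyclic order and the lengths of the blocks. Identify each $t\in\Z_M$ with
$c_t$, and mark the state $\zero$ as well. The marked states are now the hub
$u=e_{j_1}$ and its neighbours $u+e_j$ with $j\in J$.

Call the blocks, the gaps and $\{\zero\}$ {\em pieces\/}, and arrange them
in cyclic sequences, one for each group. For a group that has blocks, the
sequence consists of these blocks. For the group set aside, it consists of
the gaps in their natural order, with $\{\zero\}$ inserted at the spare or,
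if there is no spare, at the place of one of the blocks. In every case, the
total length of the sequence is half the number of points in the group, and
its number of pieces is odd exactly when the group is a single cycle.

When $x$ is the last state of a piece, let $\pi(GSx)$ be the first state of
the next piece in its sequence. Then $\pi$ permutes the marked states, and
the hub is its only fixed point. So $\pi(u+e_j)=u+e_{\sigma(j)}$ for a
permutation $\sigma$ of $J$ without fixed points. Define
\[
\tau(z)=\overline{\pi(z)},\qquad\tau(\overline z)=\pi(z)\qquad\text{for all marked }z,
\]
let $\tau$ fix all other states, and put $\Phi=\tau GS$. A trajectory of
$\Phi$ runs through a piece, then through the complement of the next piece,
then through the piece after that, and so on. Hence a sequence of total
length $a$ gives one cycle of length $2a$ if its number of pieces is odd,
and two cycles of length $a$ otherwise. So $\Phi$ is conjugate to $F$.

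It remains to check that $\tau G$ is a network. The layer $G$ fixes the
marked states and their complements, and it agrees with $\tau G$ elsewhere.
At $u$, the two mappings differ in every bit. At $u+e_j$, they differ in
every bit except $j$ and $\sigma(j)$. So their $i$-th bits differ precisely
on the set $U\cup\overline U$ of Lemma~\ref{lem.flip}, where $A=J$ if
$i\notin J$ and $A=J\setminus\{i,\sigma^{-1}(i)\}$ if $i\in J$. That lemma
completes this case.

\medskip
{\sc Case 2:} {\em $F$ is not a permutation.}\\
Here we start from the mapping $x\mapsto GS\overline x$. Since $M$ is odd,
Lemma~\ref{lem.reg}(b) shows that it has just two cycles, namely
$\zero,\one$ and the cycle formed by the states $c_t+t\one$ with
$t\in\Z_{2M}$. We first work with an abstract copy of it: the permutation
$\Theta$ of $W=\Z_{2M}\cup\{\zero,\one\}$ that adds $1$ on $\Z_{2M}$ and
interchanges $\zero$ and $\one$.

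Regard every strand as a path, opening the cyclic ones anywhere. Its first
$\lfloor n/4\rfloor$ points form a block, and so do its last
$\lfloor n/4\rfloor$ points. Cut its middle part into two blocks of nearly
equal length, except in one longest strand, whose middle part $\Lambda$ is
left uncut. There are at most $4k$ blocks, all with lengths in
$[n/5,2^{n-2}]$, and $|\Lambda|\ge2^n/k-n$.

Choose a point $r$ with at least two preimages. It is the first point of a
strand, and its preimages are last points of strands. Identify the blocks
with disjoint intervals of $\Z_{2M}$, keeping the order within each block.
Do this so that the block starting at $r$ immediately follows a block that
ends in a preimage of $r$, while all other consecutive blocks are separated
by gaps longer than $2^{0.95n}$. Identify the successive points of $\Lambda$
with $\zero,\one$ and then with the points of the gaps, one gap after
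another. Now $F$ acts on $W$.

Put $\tau=F\Theta^{-1}$, and let $Z$ consist of $\zero$ and the first points
of all blocks and gaps. Then $\tau$ maps $Z$ into $Z$, fixes every point
outside $Z$, and fixes $r$. Our next aim is to remove all cycles of $\tau$
of length greater than one.

Call a point $z$ {\em loose\/} if $\Theta^{-1}(z)\in\Lambda$. The point
$\zero$ is loose, and so is the first point of every block, except $r$. A
point of $Z$ that is not loose follows the end of a block, so its image
under $\tau$ is loose or equals $r$. Hence every cycle of $\tau$ of length
greater than one contains a loose point. Also, $r$ has a preimage under
$\tau$ other than itself. Going backwards from there, we reach a point $y$
that has no preimage and whose $\tau$-trajectory leads to $r$. This $y$ is
the first point of a strand and differs from $r$, so it is loose.

Suppose that $\tau$ has a cycle of length greater than one, and let $x$ be a
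loose point on it. Take a point $z$ in a gap, at distance more than
$2^{0.9n}$ from all points of $Z\setminus\{\zero\}$. Let $x_1,x_2,x_3$ be
the points $\Theta^{-1}(x),\Theta^{-1}(y),\Theta^{-1}(z)$, listed in the
order in which $F$ visits them in $\Lambda$. Redefine $F$ at these three
points by
\[
x_1\mapsto F(x_2),\qquad x_2\mapsto F(x_3),\qquad x_3\mapsto F(x_1).
\]
This interchanges two consecutive portions of $\Lambda$, so the new $F$ is
conjugate to the old one. Its effect on $\tau$ is to permute the values at
$x,y,z$ cyclically. In either orientation, the cycle through $x$ and the
fixed point $z$ are inserted into the path from $y$ to $r$, and the other
cycles are unchanged. Add $z$ to $Z$ and repeat. After at most $4k$ such
steps, all cycles of $\tau$ are fixed points, and $K=|Z|-1\le12k$.

The edges $\{z,\tau(z)\}$ with $\tau(z)\ne z$ now form a forest on $Z$.
Extend it to a tree on $Z$ and number its edges $1,\ldots,K$. Let
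$t_1,\ldots,t_K$ be the points of $Z\setminus\{\zero\}$, and let $v_s$ be
the indicator of the set of edges on the path from $\zero$ to $t_s$. These
vectors form a basis of $\F_2^K$, since every unit vector is the difference
of the vectors at the two ends of an edge (with the zero vector at
$\zero$). The $t_s$ fall into clusters: a triple for the two adjacent
blocks, a pair for every other block, and a singleton for every added point.

Apply Lemma~\ref{lem.reg} with $\varepsilon_s=t_s\bmod2$, and move each
$t_s$ to $t_s+\delta_s$, carrying $\tau$ along. This alters only the lengths
of the intervals that make up $\Lambda$, and not their sum. So $\tau\Theta$
remains conjugate to $F$. Identify $t\in\Z_{2M}$ with $c_t+t\one$. Then
$\tau\Theta$ becomes
\[
\Phi(x)=\tau GS\overline x.
\]
As $\delta_s$ is even, the point $t_s+\delta_s$ becomes the state
$\sum_iv_{s,i}e_{j_i}$. Thus $\tau$ changes each state that it moves in a
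single coordinate of $J$, and different states are changed in different
coordinates. So $\tau G$ differs from $G$ only in output bits that belong to
$J$, and in each of these at no more than one state.
Lemma~\ref{lem.flip} with $A=\emptyset$ shows that $\tau G$, and hence
$\Phi$, is a network with the stated weights.
\end{proof}

\section{How many $n$-neuron networks have period $2^n$?}\label{sec.many}

Following~\cite{CG}, call two networks {\em isomorphic\/} if they are
conjugate by a mapping that permutes the coordinates and complements some of
them. The computer search reported there found $2$ isomorphism classes with
period $2^n$ for $n=3$, and $56$ for $n=4$.

\begin{theorem}\label{thm.count}
The $n$-neuron networks with period $2^n$ form at least $n^{(1/3-o(1))n}$
isomorphism classes.
\end{theorem}
\begin{proof}
Let $\Phi=\tau GS$ be the network that Case~1 produces for a single cycle.
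Here $K=2$, so $\tau$ moves six states and $G$ touches $o(n)$ coordinates.
Choose a set $I$ of $3m=n/2-o(n)$ even indices $i<n-1$ such that neither $i$
nor $i+1$ lies in $J$ or is touched by $G$. Given a partition $\cal P$ of
$I$ into triples, let $\Gamma$ apply a gate to each triple. Then
$G_{\cal P}=\Gamma G(S\Gamma S^{-1})$ is a layer that does not touch $J$,
because its three factors act on disjoint sets of coordinates outside $J$.
As in Case~1, Lemma~\ref{lem.flip} shows that
$\Phi_{\cal P}=\tau G_{\cal P}S$ is a network. The involution $\Gamma$ fixes
the states moved by $\tau$, so $\Phi_{\cal P}=\Gamma\Phi\Gamma$ has period
$2^n$.

Associate with every network the digraph that has an arrow $j\rightarrow i$
whenever complementing input $j$ changes output $i$ on at least a quarter of
the states. Isomorphic networks have isomorphic digraphs. For large $n$, the
digraph of $\Phi_{\cal P}$ records exactly which inputs occur in which
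outputs of $G_{\cal P}S$. Hence it has in- and out-degrees at most three, it
determines $\cal P$, and it contains the digraph of $\Phi$. The digraph of
$\Phi$ is weakly connected, since otherwise the indicator of a component
would be a third fixed point of $GS$. Fix a spanning tree of it.

An isomorphism from the digraph of $\Phi_{\cal P'}$ to that of
$\Phi_{\cal P}$ embeds this tree in the latter digraph. For given $\cal P$,
there are at most $n3^{n-1}$ such embeddings, and each of them determines
$\cal P'$. So the number of isomorphism classes is at least
\[
\frac{(3m)!}{6^m\,m!\;n3^{n-1}}=n^{(1/3-o(1))n}.\qedhere
\]
\end{proof}

\section{How many strands can be prescribed?}\label{sec.limit}

Let $2\le k\le2n^2$. Choose $k-1$ even numbers freely in $[n,2^n/k]$ and add
one more to bring the sum to $2^n$. Up to order, this gives
$2^{(1-o(1))(k-1)n}$ lists of $k$ even cycle lengths, each at least $n$.

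With $k=\lfloor\kappa\log n\rfloor$, Theorem~\ref{thm.main} realizes all of
them. Thus there are $n^{\Omega(n)}$ pairwise non-conjugate bijective
networks, which may be compared with the $2^n$ networks of~\cite{Mat}.

With $k=2n^2$, most of the lists cannot be realized: there are at most
$2^{n^2}$ threshold functions of $n\ge2$ variables~\cite{Mur}, and hence at
most $2^{n^3}$ networks. So $\kappa\log n$ in Theorem~\ref{thm.main} cannot
be replaced by $2n^2$. We do not know where the truth lies between these
bounds. By the same count, going beyond the order $\log n$ would require
more than $n^{O(n)}$ bijective networks.

Our proof says nothing about small $n$, and it does not construct strands
shorter than $n$. Does Theorem~\ref{thm.main} remain true without the
restriction on lengths?

\end{document}
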